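# SHARP TUNING OF REGULARIZED INERTIAL DYNAMICS FOR FINITE-DIMENSIONAL MONOTONE OPERATORS WITH BOUNDED DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a maximally monotone operator $A$, the convergence theory of Attouch and Cabot for $\ddot x+\gamma(t)\dot x+A_{\lambda(t)}(x)=0$ requires a lower bound on $\lambda\gamma^2$. We examine how far this bound can be lowered in $\mathbb R^d$, the model case being $\gamma=\alpha/t^q$, $\lambda=\beta t^{2q}$. If $0<q<1$ and $d\ge3$, their constant is optimal. Whenever $\alpha^2\beta<1$, we construct a $C^1$ monotone variational inequality on a compact cylinder whose generic trajectory is bounded and accumulates at every point of a nontrivial solution set. If $q=1$ and $\alpha>1$, then for every $\beta>0$ and every $A$ having a zero, each trajectory that is $o(t^2)$ has finite length and converges to a zero. This covers all trajectories when $A$ has bounded domain or is the subdifferential of a convex function with a minimizer.

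**Key words:** inertial dynamics; maximally monotone operators; nonconvergent trajectories; self-contracted curves; vanishing damping; Yosida regularization.

**AMS subject classification.** 34D05, 37N40, 47H05, 90C25.

## 1. INTRODUCTION

We work in $\mathbb R^d$, with Euclidean norm $|\cdot|$. For a maximally monotone operator $A$ with $S=\operatorname{zer}A\neq\emptyset$, write $J_\lambda=(I+\lambda A)^{-1}$ and $A_\lambda=(I-J_\lambda)/\lambda$. Our subject is the system

$$\text{(RIMS)}_{\gamma,\lambda}\qquad \ddot x(t)+\gamma(t)\dot x(t)+A_{\lambda(t)}(x(t))=0,\qquad t\ge t_0>0,$$

where $\gamma\ge0$ is continuous and $\lambda>0$ is of class $C^1$. The main examples with vanishing damping are

$$\gamma(t)=\alpha/t^q,\qquad \lambda(t)=\beta t^r,\qquad \alpha,\beta,r>0,\quad 0<q\le1. \tag{1}$$

### 1.1. The tuning condition

The following statement is contained in [1, Corollaries 3.4 and 3.5]. It holds in any Hilbert space, with weak convergence.

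**Theorem** (Attouch and Cabot [1]). *Assume (1) with $r=2q$. Every trajectory converges to a zero of $A$ in each of these cases:*

- *$q<1$ and $\alpha^2\beta>1$;*
- *$q=1$, $\alpha>2$ and $\alpha(\alpha-2)\beta>1$.*

The second case goes back to Attouch and Peypouquet [4]. Its condition has since been relaxed to $\alpha>1$ and $(\alpha-1)^2\beta>1$; see Attouch and László [2] and Marcavillaca and Roldán [9]. For $q<1$, the recent analysis in [9] still requires $\alpha^2\beta>1$.

For constant parameters, Attouch and Maingé [3] used a planar rotation to show that convergence can fail when $\lambda\gamma^2<1$. This test does not carry over to the present setting. Every monotone matrix gives convergence for all $\beta>0$, provided $\alpha>1$ when $q=1$ (Remark 2.4). A counterexample must therefore be nonlinear.

### 1.2. Main results

For operators with bounded domain, we obtain an exact answer.

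**Theorem.** *Let $d\ge3$, and assume (1) with $r\le2q$. All trajectories converge to zeros, for every maximally monotone operator on $\mathbb R^d$ with bounded domain, if and only if $r=2q$ and*

$$\big(q<1\ \text{ and }\ \alpha^2\beta\ge1\big)\qquad\text{or}\qquad\big(q=1\ \text{ and }\ \alpha>1\big).$$

For this class, the threshold for $\lambda\gamma^2$ thus equals $1$ for all $q<1$ and drops to $0$ at the Nesterov damping $\alpha/t$, $\alpha>1$. The known sufficient conditions move the other way: at $q=1$ they require more than $1$.

The two main ingredients hold for general $\gamma$ and $\lambda$ with the corresponding asymptotics.

- Theorem 3.1 is the counterexample. Its zero set is any prescribed nonempty compact convex set of codimension at least two, and a generic trajectory accumulates on all of it.
- Theorem 4.1 gives finite length for $o(t^2)$ trajectories in the Nesterov regime, with no tuning.

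The second theorem also has a consequence for convex minimization in $\mathbb R^d$. A Moreau index $\beta t^2$, however small $\beta$ is, gives finite length and the rate $o(t^{-2})$ for all $\alpha>1$ (Corollary 5.2). Without regularization, trajectories can fail to converge for every $\alpha<3$ (Morteza [10]) and can have infinite length for $\alpha=3$ (Ryu [12]).

We do not decide the planar case when $q<1$, $r=2q$ and $\alpha^2\beta<1$. Nor do we find the exact threshold for operators with unbounded domain when $q=1$.

### 1.3. Related techniques and organization of the paper

Section 2 introduces a change of time. Part A contains the counterexamples. It combines the rotational instability of [3] with successive small perturbations that shrink the zero set. Morteza [10] uses a scheme of the latter kind for convex potentials.

Part B treats the Nesterov regime by showing that an average of $J_{\lambda(t)}x(t)$ is approximately self-contracted. Bounded self-contracted curves have finite length [8, 6], and relaxations of the notion are studied in [7]. The relaxation needed here is proved in the Appendix by induction on the dimension, a strategy used for self-contracted curves by Stepanov and Teplitskaya [13]. Part C specializes the results to (1) and to subdifferentials.

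## 2. A CHANGE OF TIME

We assume throughout that, for some $\ell,\theta\in[0,+\infty[$,

$$\lambda(t)\to+\infty,\qquad \lambda(t)\gamma(t)^2\to\ell,\qquad \frac{d}{dt}\sqrt{\lambda(t)}\to\theta. \tag{L}$$

In (1) with $r=2q$, we have $\ell=\alpha^2\beta$. Moreover $\theta=0$ if $q<1$, and $\theta=\sqrt\beta$ if $q=1$.

We write $P_Q$ and $N_Q$ for the projection onto a closed convex set $Q$ and its normal cone. The following facts are standard [5, Chapters 21 and 23].

- $J_\lambda$ and $I-J_\lambda$ are firmly nonexpansive, and $A_\lambda x\in A(J_\lambda x)$.
- $|J_\lambda x-J_\mu x|\le|1-\mu/\lambda|\,|x-J_\lambda x|$.
- $J_\lambda\to P_S$ as $\lambda\to+\infty$. In finite dimension this is uniform on bounded sets.
- A maximally monotone operator with bounded domain has a zero.

Set $s=\int_{t_0}^t\lambda^{-1/2}$, which ranges over $[0,+\infty[$, and let primes denote derivatives in $s$. The system becomes

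$$x''+gx'+u=0,\qquad y=J_\lambda x,\quad u=x-y, \tag{2}$$

where

$$g=\gamma\sqrt\lambda-\frac{d}{dt}\sqrt\lambda\ \to\ g_\infty:=\sqrt\ell-\theta,\qquad \lambda'/\lambda\to2\theta.$$

The maps $y$ and $u$ are locally Lipschitz. With a constant independent of $A$,

$$|y'|+|u'|\le C(|x'|+|u|)\quad\text{a.e.} \tag{3}$$

**Lemma 2.1.** *Given $0<g_1\le g_2$, there are $\mu_0,C_0>0$ with the following property. Let $Q$ be nonempty, closed and convex, and suppose that $X''+gX'+X-P_QX=f$ on $[r,s]$, with $g_1\le g\le g_2$. Then $N=|X'|+\operatorname{dist}(X,Q)$ satisfies*

$$N(s)\le C_0\Big(e^{-\mu_0(s-r)}N(r)+\int_r^se^{-\mu_0(s-\sigma)}|f(\sigma)|\,d\sigma\Big).$$

*Proof.* Let $U=X-P_QX$. Then $(\frac12|U|^2)'=\langle U,X'\rangle$ and $|U'|\le|X'|$. The function $V=\frac12|X'|^2+\frac12|U|^2+\varepsilon\langle X',U\rangle$ therefore satisfies

$$V'\le-(g-\varepsilon)|X'|^2-\varepsilon g\langle X',U\rangle-\varepsilon|U|^2+\langle f,X'+\varepsilon U\rangle.$$

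For small $\varepsilon$, $V$ is comparable to $N^2$ and $V'\le-2\mu_0V+C\sqrt V|f|$. Apply Gronwall's lemma to $\sqrt V$. $\square$

**Corollary 2.2.** *Let $g_\infty>0$, and let $\mu_0$ correspond to $g_1=g_2=g_\infty$. Suppose that $X''+g_\infty X'+U=0$ on $\mathbb R$ and that $Y=X-U$ satisfies*

$$\langle U(r),Y(r')-Y(r)\rangle\le0\qquad\text{for all }r,r'\in\mathbb R. \tag{4}$$

*If $|X'(r)|+|U(r)|=O(e^{\mu|r|})$ as $r\to-\infty$ for some $\mu<\mu_0$, then $X'=U=0$.*

*Proof.* By (4), $Y=P_QX$ with $Q=\overline{\operatorname{conv}}\,Y(\mathbb R)$. Let $r\to-\infty$ in Lemma 2.1. $\square$

**Corollary 2.3.** *Let $g_\infty>0$. If $\operatorname{dom}A$ is bounded, all trajectories are bounded. For any $A$ with $S\ne\emptyset$, every bounded trajectory satisfies $|x'|+|u|+\operatorname{dist}(x,S)\to0$.*

*Proof.* Apply Lemma 2.1 for large times, first with $Q=\{0\}$ and $f=y$, then with $Q=S$ and $f=y-P_Sx\to0$. Note that $|u|\le\operatorname{dist}(x,S)$. $\square$

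**Remark 2.4.** If $g_\infty>0$ and $A$ is a monotone matrix, every trajectory converges to a zero. Indeed, $\ker A=\ker A^T$, so $\ker A$ and its orthogonal complement are invariant. On the first, $x''+gx'=0$. On the second, $|y|=o(|x|)$, and Lemma 2.1 with Gronwall's lemma gives $x\to0$.

## PART A: LOWER BOUNDS FOR THE REGULARIZATION PARAMETER

## 3. NONCONVERGENCE RESULTS

Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-2}$ and write $x=(w,z)$. Given a nonempty compact convex set $K\subset\mathbb R^{d-2}$, put $Q_\rho=\{|w|\le\rho\}\times K$.

If $F$ is continuous and monotone on $Q_1$, then $F+N_{Q_1}$ is maximally monotone [11]. We call its trajectories the *trajectories of $F$*. The resolvents associated with $F$ and $\tilde F$ differ by at most $\lambda\max_{Q_1}|F-\tilde F|$. Hence, on compact time intervals, trajectories depend continuously on $F$ and on their data.

**Theorem 3.1.** *Assume (L) with $\theta=0$ and $0<\ell<1$, and let $d\ge3$. There is a $C^1$ map $F:\mathbb R^d\to\mathbb R^d$, monotone on $Q_1$, such that:*

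*(i) $\operatorname{zer}(F+N_{Q_1})=\{0\}\times K$, and all trajectories are bounded;*

*(ii) for a dense $G_\delta$ set of Cauchy data, the set of cluster points of the trajectory is all of $\{0\}\times K$.*

The construction adds very weak rotations, one after another. Each keeps the trajectory circling the axis $w=0$ for a long time, during which a second field moves $z$ toward a chosen point of $K$.

### 3.1. Building blocks

For $0<\rho\le1$, let $\mathcal F_\rho$ be the class of $C^1$ maps $F(w,z)=(f(w),h(w,z))$ that are monotone on $Q_1$ and satisfy

- $F=0$ for $|w|\le\rho$;
- $\langle f(w),w\rangle>0$ for $\rho<|w|\le1$;
- $f(w)\in\mathbb Rw$ for $|w|\le2\rho$.

For such a map, $\operatorname{zer}(F+N_{Q_1})=Q_\rho$, and $J_\lambda(w,z)=(w,P_Kz)$ when $|w|\le\rho$. Also $0\in\mathcal F_1$, and $\mathcal F_\rho+\mathcal F_\sigma\subset\mathcal F_\sigma$ for $\sigma<\rho$.

**A truncated rotation.** Let $\chi$ be smooth, equal to $0$ on $[0,2]$ and to $1$ on $[3,+\infty[$. Let $\varphi$ be smooth, with $\varphi$ and $\varphi'$ bounded, $\varphi=0$ on $[0,1]$ and $\varphi'>0$ on $]1,+\infty[$. Set

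$$R(w)=-i\chi(|w|)w+c_0\,\varphi(|w|)\,w/|w|.$$

The Jacobian of the first term is skew-symmetric outside the annulus $2\le|w|\le3$. That of the second is positive semidefinite, and positive definite on this annulus. So $R$ is monotone for large $c_0$. As $\sigma\to0$, the maps $R_\sigma(w)=\sigma R(w/\sigma)$ converge uniformly to $-iw$, and their derivatives remain uniformly bounded.

**A drift.** Suppose $0\in K$. Given $r_1\in\,]0,1[$, let $\phi(w)=(|w|^2-r_1^2)_+$ and

$$D(w,z)=(\phi^2w,\ \delta\phi^3z),\qquad 0<\delta\le1,\quad 9\delta\max_K|z|^2\le4.$$

This map is $C^1$. The quadratic form of its Jacobian in the direction $(a,b)$ is

$$\phi^2|a|^2+4\phi\langle w,a\rangle^2+6\delta\phi^2\langle w,a\rangle\langle z,b\rangle+\delta\phi^3|b|^2.$$

It is nonnegative for $z\in K$, so $D$ is monotone on $Q_1$.

### 3.2. The perturbation step

**Proposition 3.2.** *Under the hypotheses of Theorem 3.1, let $F\in\mathcal F_\rho$, $z_*\in K$ and $n\ge1$, and let $O$ be a nonempty open set of Cauchy data. There are $\sigma<\rho/2$ and $G\in\mathcal F_\sigma$ such that some trajectory of $F+G$ with data in $O$ satisfies $|z(s)-z_*|<1/n$ at some time $s>n$. The $C^1$ norm of $G$ on a prescribed ball can be taken arbitrarily small.*

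*Proof.* After a translation, $z_*=0$. Recall that $0<g_\infty<1$ and $\lambda'/\lambda\to0$.

*Step 1: choice of constants.* There is a trajectory $(w,z)$ of $F$ with data in $O$ and $w\not\to0$. Indeed, if $w\to0$, then for each small constant $c$ the curve $(w+c,z)$ solves (2) on a fixed half-line. For small $c\neq0$, its backward extension has data in $O$.

By Corollary 2.3, we may choose $r_1>0$ with $2r_1<\limsup|w|\le\rho$. Put $B=D+(-iw,0)$. Fix $0<g_1<g_\infty<g_2<1$ and $r_0\in\,]\sqrt{g_2}\,r_1,r_1[$. Then fix $\eta\in\,]0,r_0[$ so small that

$$\eta<g_1(r_1-r_0),\qquad (r_0-\eta)^2\big(1-e^{-g_2r_1/\eta}\big)\ge g_2r_1^2. \tag{5}$$

Let $\bar\varepsilon>0$ be small, with $\bar\varepsilon\le g_\infty^2/2$ and $g_\infty^2(1+\bar\varepsilon^2)<1$. Let $s_0$ be large, with $|w(s_0)|>2r_1$, and such that $g_1\le g\le g_2$ and $g+\lambda'/\lambda\le g_2$ on $[s_0,+\infty[$. Reversing the orientation of the $w$-plane if necessary, we assume that $\operatorname{Im}(\bar ww')\ge0$ at $s_0$.

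*Step 2: the perturbed motion is slow.* For large $j$, let $x_j=(w_j,z_j)$ be the trajectory of $F+B/j$ with the same position and velocity as $(w,z)$ at $s_0$. Its Cauchy data lie in $O$. Put $\varepsilon(s)=\lambda(s)/j$, and let $T_j$ be the first time after $s_0$ at which $\varepsilon=\bar\varepsilon$. Then $T_j\to+\infty$.

With $J_\lambda$ denoting the resolvent of $F+N_{Q_1}$, we have

$$y_j=J_\lambda\big(x_j-\varepsilon B(y_j)\big). \tag{6}$$

On $[s_0,T_j]$, as long as $\operatorname{dist}(x_j,Q_\rho)\le1$, it follows that

$$|y_j-P_{Q_\rho}x_j|\le\bar\varepsilon\max_{Q_1}|B|+\sup_{\operatorname{dist}(\cdot,Q_\rho)\le1}|J_\lambda-P_{Q_\rho}|.$$

We take $\bar\varepsilon$ small and $s_0$ large, independently of $j$. Lemma 2.1, Corollary 2.3 and a continuity argument then give

$$|x_j'|\le\eta,\qquad|u_j|\le\eta,\qquad\operatorname{dist}(y_j,Q_\rho)\le\eta\qquad\text{on }[s_0,T_j]. \tag{7}$$

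*Step 3: $|w_j|>r_0$ on $[s_0,T_j]$.* Let $v$ be the first component of $y_j$. Since $|v|\le2\rho$, we have $w_j-v=(a-i\varepsilon)v$ with a real $a\ge0$, and $a=0$ when $|v|\le r_1$. In particular $|v|\le|w_j|$.

The angular momentum $M=\operatorname{Im}(\bar w_jw_j')$ satisfies $M'+gM=\varepsilon|v|^2$. Thus $H=M/\varepsilon$ is nonnegative and $H'\ge|v|^2-g_2H$.

Suppose that $\varrho=|w_j|$ first reaches $r_0$ at a time $s^*\le T_j$. Let $s_*<s^*$ be the last earlier time at which $\varrho=r_1$. By (7), $s_*-s_0\ge r_1/\eta$, and $|v|\ge r_0-\eta$ on $[s_0,s^*]$. Hence (5) gives $H\ge r_1^2\ge\varrho^2$ on $[s_*,s^*]$. On this interval $a=0$, so

$$\varrho''+g\varrho'=\frac{M^2}{\varrho^3}-\frac{\varepsilon^2|v|^2}{\varrho}\ \ge\ \varepsilon^2\,\frac{H^2-\varrho^4}{\varrho^3}\ \ge\ 0.$$

It follows that $\varrho'(s)\ge-\eta e^{-g_1(s-s_*)}$. Then $r_1-r_0\le\eta/g_1$, contrary to (5).

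*Step 4: the limit system.* By (3) and (7), a subsequence of $(x_j,y_j)(T_j+\cdot)$ converges locally uniformly on $]-\infty,0]$. Its limits $X=(W,Z)$ and $Y=(Y_w,Y_z)$ are bounded and Lipschitz. Since $\lambda'/\lambda\to0$, we have $\varepsilon(T_j+\cdot)\to\bar\varepsilon$ locally uniformly. Therefore

$$X''+g_\infty X'+X-Y=0,\qquad Y=P_{Q_\rho}\big(X-\bar\varepsilon B(Y)\big),\qquad|W|\ge r_0.$$

Put $c=\bar\varepsilon\delta\phi(Y_w)^3$ and $k=c/(1+c)\le g_\infty^2/2$. Then $Y_z=P_K((1-k)Z)$.

We claim that $\int_{-\infty}^0k=+\infty$. Otherwise the Lipschitz function $k$ tends to $0$ at $-\infty$. A further limit of translates then gives a bounded solution on $\mathbb R$ with $|Y_w|\le r_1$ and $|W|\ge r_0$. For this solution $W=(1-i\bar\varepsilon)Y_w$, so

$$W''+g_\infty W'+\frac{\bar\varepsilon^2-i\bar\varepsilon}{1+\bar\varepsilon^2}\,W=0.$$

A nonzero solution bounded on $\mathbb R$ requires a purely imaginary characteristic root. This forces $g_\infty^2(1+\bar\varepsilon^2)=1$, which was excluded. The claim follows.

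Now consider the bounded function

$$\Psi=\tfrac12|Z'|^2+\tfrac12\operatorname{dist}(Z,K)^2+\tfrac{g_\infty}2\langle Z,Z'\rangle+\tfrac{g_\infty^2}4|Z|^2.$$

Since $|Y_z-P_KZ|\le k|Z|$ and $|Y_z|\le(1-k)|Z|$,

$$\begin{aligned}\Psi'&=-\tfrac{g_\infty}2|Z'|^2+\langle Y_z-P_KZ,Z'\rangle-\tfrac{g_\infty}2\langle Z,Z-Y_z\rangle\\&\le\Big(\frac{k^2}{2g_\infty}-\frac{g_\infty k}2\Big)|Z|^2\ \le\ -\frac{g_\infty}4\,k|Z|^2.\end{aligned}$$

Thus $\int_{-\infty}^0k|Z|^2<+\infty$. By the claim, $|Z(\bar s)|<1/n$ for some $\bar s\le0$.

*Step 5: truncation.* For arbitrarily large $j$, we have $T_j+\bar s>n$ and $|z_j(T_j+\bar s)|<1/n$. Fix such a $j$ and put $G=(D+(R_\sigma,0))/j$. For small $\sigma<r_1/2$, this map belongs to $\mathcal F_\sigma$, and the strict inequality persists with the same Cauchy data. On a fixed ball, the $C^1$ norm of $G$ is $O(1/j)$, uniformly in $\sigma$. $\square$

### 3.3. Proof of Theorem 3.1

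Fix a countable base of nonempty open sets of Cauchy data, and a countable dense subset $K_0$ of $K$. Let $(O_n,z_n^*)$ run through all pairs formed by a basic set and a point of $K_0$, each pair occurring infinitely often.

Start from $F_0=0$. Applying Proposition 3.2 to $F_{n-1}$, $z_n^*$, $n$ and $O_n$ produces $F_n=F_{n-1}+G_n\in\mathcal F_{\rho_n}$, with $\rho_n\le2^{-n}$. The inequality obtained at stage $n$ persists for all continuous monotone maps within some distance $\delta_n>0$ of $F_n$ on $Q_1$. We require the $C^1$ norm of $G_n$ on the $n$-neighborhood of $Q_1$ to be at most $2^{-n}\min(1,\delta_1,\dots,\delta_{n-1})$.

The sum $F=\sum G_n$ is $C^1$ and monotone on $Q_1$. It vanishes for $w=0$, and $\langle f(w),w\rangle>0$ for $0<|w|\le1$. Together with Corollary 2.3, this proves (i) and shows that all cluster points lie in $\{0\}\times K$.

For $z_*\in K_0$ and $n\ge1$, consider the Cauchy data for which $|z(s)-z_*|<1/n$ at some $s>n$. They form an open set that meets every basic set. Baire's theorem gives (ii). $\square$

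### 3.4. Smaller powers of time

**Proposition 3.3.** *Assume (1) with $r<2q$. There is a polynomial monotone variational inequality on the closed unit disc, with unique solution $0$, that has unbounded trajectories.*

*Proof.* Here $g\to0$, and $\lambda$ is comparable to $s^b$ with $b=2r/(2-r)$. Also $g\le\gamma\sqrt\lambda\le Cs^{-a}$ for some $a>0$. Choose an integer $k\ge1$ such that $\delta:=b/(2k+1)<\min(a,1)$.

On $\mathbb C$, let $F(y)=(1-i/k)|y|^{2k}y$. This map is monotone because $2|\langle y,v\rangle\langle iy,v\rangle|\le|y|^2|v|^2$ for all $v$. Take $A=F+N_{\{|y|\le1\}}$. The angular momentum $M=\operatorname{Im}(\bar xx')$ satisfies

$$M'+gM=\lambda|y|^{2k+2}/k.$$

For large $s$ we have $|x''|\le|x|+|x'|$. Put $N=|x(s)|+|x'(s)|$. Gronwall's lemma gives $|x'|+|x''|\le CN$ on $[s,s+1]$. By Taylor's formula, $\max(|x(s)|,|x(s+h)|)\ge hN/4$ for a small absolute constant $h$. So, for an absolute constant $c\in\,]0,1[$,

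$$|x|\ge cN\quad\text{on a subset of }[s,s+1]\text{ of measure at least }c. \tag{8}$$

If $M(s)\ge1$, then $N\ge1$. Wherever $|x|\ge c$, either $|y|\ge c/2$ or $2\lambda|y|^{2k+1}\ge c/2$. In both cases $\lambda|y|^{2k+2}\ge c'\lambda^{-1/(2k+1)}$. Hence, for large $s$ with $M(s)\ge1$,

$$M(s+1)\ge(1-Cs^{-a})M(s)+c''s^{-\delta},$$

with constants independent of the trajectory.

Choose a trajectory with $M(s_0)\ge1$ at a large time $s_0$. By induction $M(s_0+j)\ge1$ for all $j$. This sequence is unbounded, since otherwise its increments would eventually exceed the nonsummable terms $\frac12c''(s_0+j)^{-\delta}$. By (8), a bounded $x$ would have bounded $x'$, hence bounded $M$. So $x$ is unbounded. $\square$

## PART B: THE NESTEROV REGIME

## 4. FINITE LENGTH WITHOUT TUNING

**Theorem 4.1.** *Assume (L) with $0<\theta<\sqrt\ell$. This includes $\gamma=\alpha/t$, $\lambda=\beta t^2$ for all $\alpha>1$ and $\beta>0$. Let $A$ be maximally monotone on $\mathbb R^d$ with $\operatorname{zer}A\ne\emptyset$, and let $x$ be a trajectory with $|x(t)|=o(t^2)$. Then:*

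*(i) $\int_{t_0}^{+\infty}\big(|\dot x(t)|+t|A_{\lambda(t)}(x(t))|\big)\,dt<+\infty$;*

*(ii) $x(t)$ converges to a zero of $A$;*

*(iii) $|\dot x(t)|=o(1/t)$ and $|A_{\lambda(t)}(x(t))|=o(1/t^2)$.*

We may assume that $0\in S$, so that $|u|,|y|\le|x|$ and $\langle u,y\rangle\ge0$. Since $\sqrt\lambda\sim\theta t$, the growth hypothesis gives $u/\lambda\to0$. After shifting $s$, we have $0<g_1\le g\le g_2$ and $\lambda'/\lambda\ge\theta$ on $[0,+\infty[$. Constants may now depend on the trajectory.

The monotonicity of $A$ gives, for $0\le r\le\sigma$,

$$\langle u(r),y(\sigma)-y(r)\rangle\le\frac{\lambda(r)}{\lambda(\sigma)}\,|u(\sigma)|\,|y(\sigma)-y(r)|,\qquad\frac{\lambda(r)}{\lambda(\sigma)}\le e^{-\theta(\sigma-r)}. \tag{9}$$

Set

$$n=|x'|+|u|,\qquad m(s)=1+\max_{[0,s]}(|x|+|x'|).$$

By (2) and (3), $|n'|\le Cn$ and $m'\le Cn\le Cm$ a.e. We exclude the trivial case $n\equiv0$.

### 4.1. Subexponential growth

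**Lemma 4.2.** *We have $n=o(m)$. Consequently, for each $\varepsilon>0$, $m(r)\le C_\varepsilon e^{\varepsilon(r-s)}m(s)$ whenever $r\ge s$.*

*Proof.* If $m$ is bounded, use Corollary 2.3. Otherwise, let $s_j\to+\infty$. A subsequence of $(x,x',y,u)(s_j+\cdot)/m(s_j)$ converges locally uniformly to a limit $(X,X',Y,U)$. This limit is bounded on $]-\infty,0]$ and satisfies $X''+g_\infty X'+U=0$ and $\langle U,Y\rangle\ge0$.

In (9), fix $r$, take $\sigma=s_j+r'$ and divide by $m(s_j)$. Since $u/\lambda\to0$, we obtain $\langle u(r),Y(r')\rangle\le0$ for all $r\ge0$ and $r'\in\mathbb R$. Replacing $r$ by $s_j+r$ and rescaling again gives $\langle U(r),Y(r')\rangle\le0$. Thus (4) holds, and Corollary 2.2 yields $n(s_j)/m(s_j)\to0$ along the subsequence.

The last assertion follows from $m'\le Cn$. $\square$

### 4.2. An averaged trajectory

Put $\nu=\min(g_1,e^{-g_2}/2)$, and fix $0<\mu<\min(\mu_0,\theta/2,\nu/4)$, with $\mu_0$ as in Corollary 2.2. Define

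$$E(s)=\int_0^{+\infty}e^{-\mu|s-r|}n(r)\,dr,\qquad s\in\mathbb R.$$

This function is positive, and finite by Lemma 4.2. That lemma and Fubini's theorem give

$$\int_0^TE\le C\int_0^Tn+Cm(T). \tag{10}$$

Extend $x$ to a $C^2$ map on $\mathbb R$ that is smooth on $]-\infty,0]$ and constant on $]-\infty,-1]$. For $s<0$, put $g=g(0)$, $u=-x''-gx'$ and $y=x-u$. Inequality (9) will be used only at nonnegative times. From $|n'|\le Cn$ and (3), we have on $\mathbb R$

$$E(r)\le e^{\mu|r-s|}E(s),\qquad|x'|+|u|+|u'|+|y'|\le CE\quad\text{a.e.} \tag{11}$$

In particular $|y(r)-y(s)|\le Ce^{\mu|r-s|}E(s)$.

Let $\kappa(\tau)=\nu^2\tau e^{-\nu\tau}$ for $\tau\ge0$, and $\kappa=0$ otherwise. This is a probability density. Define $p=\kappa*y$. The identities

$$p'=\kappa*y',\qquad p''=\kappa'*y',\qquad p''+2\nu p'=\nu^2(y-p)$$

give

$$|p-y|+|p'|+|p''|+|p'''|\le CE\quad\text{a.e.} \tag{12}$$

The kernel is chosen so that $-p'$ is a *nonnegative* combination of values of $u$. Indeed, $p'=\kappa*x'-\kappa'*u$, and solving (2) for $x'$ yields

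$$p'(s)=-\int_{-1}^sk(s,r)u(r)\,dr,\qquad k(s,r)=\kappa'(s-r)+\int_r^s\kappa(s-\sigma)e^{-\int_r^\sigma g}\,d\sigma. \tag{13}$$

If $\tau=s-r\le1/\nu$, both terms of $k$ are nonnegative. If $\tau\ge1/\nu\ge2$, then $\kappa'(\tau)\ge-\nu\kappa(\tau)$, while the integral over $[r,r+1]$ is at least $\frac12e^{-g_2}\kappa(\tau)$. Using also $\nu\le g_1$, we get

$$0\le k(s,r)\le Ce^{-\nu(s-r)/2}. \tag{14}$$

**Lemma 4.3.** *For $0\le s\le\sigma$,*

$$\langle p'(s),p(\sigma)-p(s)\rangle\ge-CE(s)^2-Ce^{-\nu s/2}|p(\sigma)-p(s)|.$$

*Proof.* Let $0\le r\le s$ and $r'\le\sigma$. We claim that

$$\langle u(r),y(r')-p(s)\rangle\le Ce^{2\mu(s-r)}e^{\mu(\sigma-r')}E(s)^2.$$

If $r'\le s$, this follows from (11), (12) and the Cauchy–Schwarz inequality. If $r'\ge s$, then (9), (11) and $2\mu<\theta$ give $\langle u(r),y(r')-y(r)\rangle\le CE(r)^2$. Both this bound and $|u(r)|\,|y(r)-p(s)|$ are at most $Ce^{2\mu(s-r)}E(s)^2$. This proves the claim.

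Integrating against $\kappa(\sigma-r')\,dr'$, we find

$$\langle u(r),p(\sigma)-p(s)\rangle\le Ce^{2\mu(s-r)}E(s)^2.$$

Now use (13) and (14). The range $-1\le r\le0$ produces the last term of the statement. $\square$

The next lemma says that, near any time when $p$ moves appreciably, $y$ passes through a point to which it cannot return much later.

**Lemma 4.4.** *Let $\eta>0$. For all sufficiently large $T$, the following holds. If $s\ge T$ and $|p'(s)|>\eta E(s)$, there is $r\in[s-T,s+T]$ such that*

$$|y(\sigma)-y(r)|\ge E(s)/T\qquad\text{for all }\sigma\ge s+2T.$$

*Proof.* Suppose that this fails for $T_j\to+\infty$, at times $s_j\ge T_j$. Put $E_j=E(s_j)$. By (11), along a subsequence, $(x(s_j+\cdot)-x(s_j))/E_j$ and $u(s_j+\cdot)/E_j$ converge locally uniformly to limits $X$ and $U$. These satisfy $X''+g_\infty X'+U=0$ and $|X'(r)|+|U(r)|\le Ce^{\mu|r|}$.

Fix $r,r'\in\mathbb R$. For large $j$, there is $\sigma_j\ge s_j+2T_j$ with $|y(\sigma_j)-y(s_j+r')|<E_j/T_j$. Apply (9) at the times $s_j+r$ and $\sigma_j$. Its right side is

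$$O\big(e^{-(\theta-\mu)(\sigma_j-s_j)}E_j^2\big)=o(E_j^2).$$

Dividing by $E_j^2$ gives (4) in the limit, so $U=0$ by Corollary 2.2. Then (13), (14) and dominated convergence imply $p'(s_j)/E_j\to0$, a contradiction. $\square$

**Lemma 4.5.** *For every $\eta>0$ there is $C_\eta$ such that*

$$\int_I\langle p',\zeta-p\rangle_-\le\eta R\int_IE+C_\eta R^2 \tag{15}$$

*whenever $I=[a,b]\subset[0,+\infty[$, $\zeta\in p([b,+\infty[)$ and $|\zeta-p|\le R$ on $I$. Here $v_-=\max(-v,0)$.*

*Proof.* We may assume that $R>0$ and $a<b$. Take $T$ as in Lemma 4.4, and so large that $e^{-\nu s/2}\le\eta E(s)$ for $s\ge T$. This is possible because $E(s)\ge e^{-\mu s}E(0)$. Let

$$\Sigma=\{s\in I:\ |p'(s)|>\eta E(s),\ \text{and either } s<T\text{ or }E(s)>\eta R\}.$$

Outside $\Sigma$, the integrand in (15) is at most $C\eta RE$, by the Cauchy–Schwarz inequality or by Lemma 4.3. As $C$ is independent of $\eta$, it suffices to prove that $\int_\Sigma|p'|\le C_\eta R$.

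By (12), $|p'(s)|\le2R/h+C_1hE(s)$ for $s\in I$ and $0<h\le\min(1,b-a)$. With $h_\eta=\min(1,\eta/(2C_1))$, we deduce that

$$|p'|\le4R/\min(h_\eta,b-a)\quad\text{on }\Sigma.$$

If $b-a\le h_\eta$, this finishes the proof. Otherwise $|p'|+E\le C_\eta R$ on $\Sigma$, and it remains to bound the measure of $\Sigma$.

Let $s_1<\dots<s_N$ be points of $\Sigma\cap[T,+\infty[$ with gaps at least $3T$, and let $r_1,\dots,r_N$ be given by Lemma 4.4. The points $y(r_i)$ are at mutual distances at least $\eta R/T$. By (11) and (12), they lie within distance $C_\eta R$ of $\zeta$. A volume comparison in $\mathbb R^d$ bounds $N$ by some $N_\eta$, independent of $I$, $\zeta$ and $R$. Thus $\Sigma$ has measure at most $T+6TN_\eta$. $\square$

### 4.3. Proof of Theorem 4.1

The difference $\xi=x-p$ solves

$$\xi''+g\xi'+\xi=y-p-p''-gp'.$$

Both the right side and $y-p$ are bounded in norm by $C(|p'|+|p''|)$. Since $x'=\xi'+p'$ and $u=\xi+p-y$, Lemma 2.1 with $Q=\{0\}$ gives

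$$\int_0^Tn\le C+C\int_0^T(|p'|+|p''|).$$

For $0<h\le1$, (12) implies

$$|p''(s)|\le\frac{|p'(s)|+|p'(s-h)|}h+ChE(s).$$

Insert these estimates in (10), and take $h$ small enough to absorb the last term. We obtain

$$\int_0^TE\le C_2\Big(m(T)+\int_0^T|p'|\Big).$$

By Lemma 4.5, we may apply Lemma A.1 with $\varepsilon=1/(2C_2)$. As $\operatorname{diam}p([0,T])\le Cm(T)$, the result is

$$\int_0^Tn\le C\int_0^TE\le Cm(T). \tag{16}$$

It remains to show that $m$ is bounded. The function $\psi=\frac12|x|^2$ satisfies $\psi''+g\psi'\le|x'|^2$. Integrating twice, and using $g\ge g_1$ and (16), we get

$$\max_{[0,T]}|x|^2\le C+C\int_0^T|x'|^2\le C+Cm(T)\max_{[0,T]}n.$$

If $m$ were unbounded, Lemma 4.2 would give $\max_{[0,T]}n=o(m(T))$, hence $m(T)=o(m(T))$, which is absurd.

Thus (16) proves that $n$ is integrable, which is (i) in the original time. Corollary 2.3 gives (ii) and (iii). $\square$

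### 4.4. The growth exponent cannot be raised

**Proposition 4.6.** *Let $\alpha>1$ and $b>2$. For every sufficiently small $\beta>0$, there is a continuous monotone operator on $\mathbb R^2$, with unique zero $0$, for which the system with $\gamma=\alpha/t$ and $\lambda=\beta t^2$ has a trajectory with $|x(t)|=t^b$.*

*Proof.* The Jacobian of $y\mapsto|y|^{-2/b}y$ is $|y|^{-2/b}$ times a symmetric matrix with eigenvalues $1$ and $1-2/b>0$. Hence $A(y)=c|y|^{-2/b}y$, with $A(0)=0$, is monotone on $\mathbb C$ when $|\arg c|$ is small.

Put $\zeta=b+i\omega$ and $\Pi=\zeta(\zeta+\alpha-1)$. The curve $x=t^\zeta$ is a trajectory, with $J_{\lambda(t)}x=(1+\beta\Pi)t^\zeta$, if

$$c=-\Pi\,\frac{|1+\beta\Pi|^{2/b}}{1+\beta\Pi}.$$

The argument of this number is as small as required if we first take $\omega$ large and then $\beta$ small. $\square$

## PART C: PARTICULAR CLASSES OF PARAMETERS AND OPERATORS

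## 5. POWERS OF TIME AND THE SUBDIFFERENTIAL CASE

We can now prove the theorem announced in Section 1.2.

**Corollary 5.1.** *Let $d\ge3$, and assume (1) with $r\le2q$. The following are equivalent:*

*(a) for every maximally monotone operator on $\mathbb R^d$ with bounded domain, every trajectory converges to a zero;*

*(b) $r=2q$, and either $q<1$ and $\alpha^2\beta\ge1$, or $q=1$ and $\alpha>1$.*

*Proof.* If $r<2q$, take the product of the operator of Proposition 3.3 with $N_{\{0\}}$ on $\mathbb R^{d-2}$. From now on, $r=2q$.

Let $q=1$. If $\alpha>1$, apply Corollary 2.3 and Theorem 4.1. If $\alpha\le1$, the operator $N_{\{0\}}$ gives $x''+(\alpha-1)\sqrt\beta\,x'+x=0$, whose nonzero solutions do not tend to $0$.

Let $q<1$. If $\alpha^2\beta<1$, apply Theorem 3.1 with $K$ a segment. If $\alpha^2\beta>1$, apply the theorem of Attouch and Cabot in Section 1.1.

The remaining case is $q<1$, $\alpha^2\beta=1$. Here $1-g=O(1/s)$ and $g'=O(1/s^2)$. By Corollary 2.3, $x$ is bounded, $x'\to0$, and all cluster points lie in $S$. Let $z$ be one of them and put $\psi=\frac12|x-z|^2$. Since $\langle x-z,u\rangle\ge|u|^2=|x''+gx'|^2$,

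$$\psi''+g\psi'\le(1-g^2)|x'|^2-|x''|^2-g(|x'|^2)'.$$

In the first term on the right, substitute $|x'|^2=\psi''-\langle x-z,x''\rangle$, and complete the square in $x''$. For large $s$ this gives

$$\big(\psi+g\psi'+|x'|^2\big)'\le g'\psi'+\frac{(1-g^2)^2}{2g}\,\psi=O(1/s^2).$$

The function in parentheses is bounded, so it converges. Hence $\psi$ converges, and its limit is $0$ by the choice of $z$. $\square$

The last result extends, in finite dimension and for $\lambda=\beta t^2$, the conclusions of [1, Theorems 5.6 and 5.7] from $\alpha>3$ to $\alpha>1$. It also adds finite length.

**Corollary 5.2.** *Let $\Phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with a minimizer, and let $\Phi_\lambda$ be its Moreau envelope. For all $\alpha>1$ and $\beta>0$, every solution of*

$$\ddot x+\frac\alpha t\,\dot x+\nabla\Phi_{\beta t^2}(x)=0$$

*has finite length, converges to a minimizer, and satisfies*

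$$\Phi\big(\operatorname{prox}_{\beta t^2\Phi}x(t)\big)-\min\Phi\ \le\ \Phi_{\beta t^2}(x(t))-\min\Phi\ =\ o(t^{-2}).$$

*Proof.* The energy $\frac12|\dot x|^2+\Phi_{\beta t^2}(x)-\min\Phi$ is nonincreasing [1, Proposition 5.1]. Thus $|x(t)|=O(t)$, and Theorem 4.1 applies to $A=\partial\Phi$. If $x_\infty$ is the limit, convexity gives

$$\Phi_{\beta t^2}(x)-\min\Phi\le\langle\nabla\Phi_{\beta t^2}(x),x-x_\infty\rangle=o(t^{-2}).\qquad\square$$

The indicator function of $\{0\}$ shows that the condition $\alpha>1$ cannot be weakened.

## APPENDIX A. A LENGTH ESTIMATE

For a $C^1$ curve $p:[0,+\infty[\to\mathbb R^d$, a continuous function $E\ge0$, a compact interval $I$ and a subspace $W$, write

$$L(I)=\int_I|p'|,\qquad L_W(I)=\int_I|P_Wp'|,\qquad\mathcal E(I)=\int_IE,\qquad\Delta(I)=\operatorname{diam}p(I).$$

**Lemma A.1.** *Suppose that $p$ and $E$ have the property stated in Lemma 4.5. Then for each $\varepsilon>0$ there is $C$ such that $L(I)\le\varepsilon\mathcal E(I)+C\Delta(I)$ for all compact intervals $I$.*

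*Proof.* We prove the following by induction on $j$.

$(P_j)$ For each $\varepsilon>0$ there is $C$ such that, for all $I$ and all $W$ of codimension $j$,

$$L(I)\le\varepsilon\mathcal E(I)+C\big(\Delta(I)+L_W(I)\big).$$

The statement $(P_0)$ is trivial, and $(P_d)$ is the lemma. Assume $(P_{j-1})$, let $W$ have codimension $j$, and put $V=W^\perp$.

Call an interval $J$ *wide* if $\operatorname{diam}P_Vp(J)\ge\Delta(J)/2>0$. If $J$ is not wide, then $\Delta(J)\le2L_W(J)$.

*Step 1.* Suppose that $J'$ ends where a wide interval $J$ begins, and that $\Delta(J')\le2\Delta(J)$. We claim that

$$L(J')\le\varepsilon\mathcal E(J')+C_1\big(\Delta(J)+L_W(J')\big), \tag{17}$$

with $C_1$ independent of $J$, $J'$ and $W$.

Write $\Delta=\Delta(J)$. Choose $\zeta_1,\zeta_2\in p(J)$ such that $v=P_V(\zeta_1-\zeta_2)$ has norm at least $\Delta/2$. On $J'$ we have $|\zeta_i-p|\le R:=3\Delta$. Direct integration gives $\int_{J'}\langle p',\zeta_i-p\rangle\le R^2/2$, so (15) yields

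$$\int_{J'}|\langle p',\zeta_i-p\rangle|\le2\eta R\,\mathcal E(J')+(2C_\eta+\tfrac12)R^2.$$

The subspace $W'=W\oplus\mathbb Rv$ has codimension $j-1$, and

$$|P_{W'}p'|\le3|P_Wp'|+\frac2\Delta\,|\langle p',\zeta_1-\zeta_2\rangle|.$$

Therefore

$$L_{W'}(J')\le3L_W(J')+24\eta\,\mathcal E(J')+18(4C_\eta+1)\Delta.$$

Apply $(P_{j-1})$ to $J'$ and $W'$ with $\varepsilon/2$, and then choose $\eta$ small. This proves (17).

*Step 2.* Let $I=[a,b]$ and $\tau>0$. Consider the compact set

$$\Sigma_\tau=\{s\in[a,b-\tau]:\ |P_Vp'(s)|\ge|P_Wp'(s)|+\tau\}.$$

By uniform continuity of $p'$ on $I$, there is $h\in\,]0,\tau]$ such that, for each $s\in\Sigma_\tau$, the interval $[s,s+h]$ is wide and $\Delta([s,s+h])\ge\tau h/2$.

We cover $\Sigma_\tau$ from right to left by chains of intervals. Start at $s=\max\Sigma_\tau$, with $J_0=[s,s+h]$. Given a wide $J_i$, let $J_{i+1}$ be the longest interval in $I$ that ends where $J_i$ begins and satisfies $\Delta(J_{i+1})\le2\Delta(J_i)$. Equality holds unless $J_{i+1}$ reaches $a$. Stop at the first $J_N$, $N\ge1$, that reaches $a$ or is not wide. This happens after finitely many steps, since the diameters double.

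We have $\sum_{i<N}\Delta(J_i)\le2\Delta(J_{N-1})$. This is always at most $2\Delta(I)$. If the chain does not reach $a$, it is at most $\Delta(J_N)\le2L_W(J_N)$.

If $a$ has not been reached, start a new chain at the largest point of $\Sigma_\tau$ not exceeding $\min J_N$, when such a point exists. Each chain that does not reach $a$ has $L(J_1)\ge\tau h$, so there are finitely many chains.

The intervals $J_i$ with $i\ge1$, taken over all chains, cover $\Sigma_\tau$ and have disjoint interiors. Summing (17) over them gives

$$\int_{\Sigma_\tau}|p'|\le\varepsilon\mathcal E(I)+C_1\big(2\Delta(I)+3L_W(I)\big).$$

Let $\tau\to0$. At the points of $[a,b[$ lying in no $\Sigma_\tau$, we have $|p'|\le2|P_Wp'|$. This proves $(P_j)$. $\square$
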